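# Worst-Case Acceleration of the LMS Algorithm by Gain Scheduling with Uncorrelated Gaussian Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A predetermined sequence of gains is shown to improve the worst-case order of convergence of the least mean square (LMS) algorithm. The data are Gaussian and uncorrelated in time, and their $n\times n$ covariance is known only to satisfy $R\le I$. Without measurement noise, the smallest worst-case mean square error after $N\ge n$ steps is of order $(n/N)^{1+\Theta(1/\sqrt n)}$. If the eigenvalues lie in $[1/\kappa,1]$, the best time constant is of order $n\kappa^{1-\Theta(1/\sqrt n)}$. A fixed gain cannot improve on $n/N$ and $n\kappa$. With noise, the misadjustment at the end of each period of the schedule is bounded independently of the eigenvalue spread. In contrast, for $n\ge4$ no deterministic schedule brings the normalized LMS algorithm below the worst-case order $n/N$. Finally, for every $\delta>0$, LMS with data blocks of length $C_\delta n$ attains a time constant of order $\kappa^{1/2+\delta}$ blocks.**

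## I. Introduction

The gain of the LMS algorithm has to be small enough for the strongest input that may occur, and weak modes then converge slowly [2], [3]. Tarrab and Feuer [1] studied one remedy, the normalized LMS (NLMS) algorithm. They derived it from steepest descent (SD) with an optimal step size, and found it faster than the LMS for two families of covariance matrices. Both algorithms were run with constant coefficients.

For the SD there is a second remedy, which needs no measurements. Young [4] showed that a predetermined sequence of gains reduces the time constant from the eigenvalue spread $\kappa$ to $\sqrt\kappa$. Some of these gains are far above the stability limit. When $R$ is replaced by the estimate $X_kX_k^T$, such a gain transfers error from each mode into all the others. It is therefore unclear whether any acceleration survives in the LMS, and whether the NLMS keeps its advantage when both algorithms are scheduled.

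Stable orderings of Young's gains go back to Lebedev and Finogenov [5], and their response to additive perturbations is bounded in [6]. Altschuler and Parrilo [7], [8] extended acceleration by step sizes beyond quadratic costs. Optimal schedules for gradient noise of bounded, sufficiently large variance are found in [9].

For least squares with sampled data, Jain *et al.* [10] obtain acceleration with momentum, and Yarotsky [11] does so for power-law spectra with additional memory. The closest result using gains alone is that of Kelner *et al.* [12]. They treat spectra made of a few bands, with gains tuned to the positions of the bands. We know of no earlier schedule that improves the power of $\kappa$ for the LMS uniformly over all spectra.

We construct such a schedule and show that its improvement in the exponent is the best possible up to an absolute factor. Assume independent Gaussian data, $R\le I$, and no measurement noise. Let $\mathcal E(N)$ be the least worst-case mean square error (mse) after $N$ steps from an initial weight error of unit norm. Let $\tau(\kappa)$ be the least number of steps that halves the mean square weight error for all spectra in $[1/\kappa,1]$. We prove that, for $N\ge n$ and $\kappa\ge2$,

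$$c\left(\frac nN\right)^{1+\frac{2}{\pi\sqrt n}}\le \mathcal E(N)\le C\left(\frac nN\right)^{1+\frac{c}{\sqrt n}},\qquad
c\,n\kappa^{1-\frac{2}{\pi\sqrt n}}\le\tau(\kappa)\le C\,n\kappa^{1-\frac{c}{\sqrt n}}. \tag{1.1}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

For $n\ge4$, every deterministic NLMS schedule has worst-case mse at least $cn/N$. By this criterion the scheduled LMS is faster than the scheduled NLMS by a power of $N$.

Section II introduces the algorithm and the schedule. Section III proves the upper bounds, including those for noisy data and for block updates. Section IV proves the lower bounds for the LMS and the NLMS, and Section V concludes the paper.

## II. The Scheduled LMS Algorithm

Let $W^*$ be the Wiener solution for estimating a scalar $d$ from a vector $X\in\mathbb R^n$, and let $\epsilon^*$ be the minimal mse. We allow $b$ fresh samples in each update:

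$$W_{k+1}=W_k+\frac{\mu_k}{b}\sum_{l=1}^b\left(d_{k,l}-X_{k,l}^TW_k\right)X_{k,l}. \tag{2.1}$$

The ordinary LMS is the case $b=1$, and our $\mu$ corresponds to $2\mu$ in [1]. A *schedule* is a deterministic sequence of real gains $\mu_k$. The vector $W_0$ is deterministic.

*Assumption 1:* The pairs $(X_{k,l},d_{k,l})$ are independent and identically distributed, zero mean, and jointly Gaussian.

*Assumption 2:* The eigenvalues $\lambda_1,\dots,\lambda_n$ of $R=E\{XX^T\}$ lie in $(0,1]$.

Any known upper bound on the eigenvalues can be brought to this form by rescaling the gains.

Put $V_k=W_k-W^*$ and use coordinates in which $R$ is diagonal. Let $\lambda$ be the vector of eigenvalues, and let $\sigma_k$ be the diagonal of $E\{V_kV_k^T\}$. The mse is $\epsilon_k=\epsilon^*+\lambda^T\sigma_k$.

The residual $d-X^TW^*$ is independent of $X$, and $E\{XX^TAXX^T\}=2RAR+\operatorname{tr}(RA)R$ for symmetric $A$. As in [2], [3], it follows that

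$$(\sigma_{k+1})_i=\left[(1-\mu_k\lambda_i)^2+\frac{\mu_k^2\lambda_i^2}{b}\right](\sigma_k)_i+\frac{\mu_k^2\lambda_i}{b}\left(\lambda^T\sigma_k+\epsilon^*\right). \tag{2.2}$$

Our two measures of speed are defined for $\epsilon^*=0$:

- $\mathcal E(N)$ is the infimum, over schedules, of $\sup\epsilon_N$. The supremum is over all $R$ satisfying Assumption 2 and all $\|V_0\|\le1$.
- $\tau(\kappa)$ is the least $N$ for which one schedule gives $E\|V_N\|^2\le\frac12\|V_0\|^2$ for all $V_0$ and all $R$ with eigenvalues in $[1/\kappa,1]$.

If $R=xI$ and $\epsilon^*=0$, summing (2.2) over $i$ gives

$$E\|V_N\|^2=\|V_0\|^2\prod_{k=0}^{N-1}q(\mu_kx),\qquad q(y)=(1-y)^2+\eta^2y^2,\qquad \eta=\sqrt{\frac{n+1}{b}}. \tag{2.3}$$

A fixed gain that is stable at $x=1$ is at most $2/(1+\eta^2)$. Since $q(y)\ge1-2y$, a fixed gain with $b=1$ cannot improve on the orders $n\kappa$ and $n/N$.

Our schedule has two parameters, an integer $m\ge1$ and a small $h>0$. It is built by concatenation:

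$$S_0=(\underbrace{1/m,\dots,1/m}_{m\text{ gains}}),\qquad S_{j+1}=\left(S_j,\;h(2+h)^j,\;S_j\right). \tag{2.4}$$

The length of $S_j$ is $(m+1)2^j-1$, while its gains add up to $(2+h)^j$. Thus the average gain grows without bound.

The form of (2.4) is that of the silver schedule [7], and related recursions appear in [12]. Our task is to show that the sampling noise stays under control through arbitrarily many levels, with $h$ as large as $c/\sqrt n$.

## III. Convergence of the Scheduled LMS Algorithm

In this section, inequalities between vectors or matrices are entrywise. From (2.2),

$$\sigma_{k+1}\le F(\mu_k)\sigma_k+\frac2b\mu_k^2\epsilon^*\lambda,\qquad F(\mu)=\operatorname{diag}\{(1-\mu\lambda_i)^2\}+\frac2b\mu^2\lambda\lambda^T. \tag{3.1}$$

To cover long blocks as well, we treat a more general recursion. A *pattern* consists of an integer $M\ge2$, numbers $h_1,\dots,h_{M-1}\ge0$, and a number $r\ge M$ such that

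$$\left(1+\frac{rt}{2}\right)^2\prod_{p=1}^{M-1}|1-h_pt|\le\left(1+\frac t2\right)^{2M},\qquad t\ge0. \tag{3.2}$$

With $S_0$ as in (2.4), it generates the schedules

$$S_{j+1}=\left(S_j,\;h_1r^j,\;S_j,\;\dots,\;h_{M-1}r^j,\;S_j\right). \tag{3.3}$$

The length of $S_j$ is $(m+1)M^j-1$. Appendix I verifies (3.2) for the patterns we use.

Let $A_j$ be the ordered product of the matrices $F(\mu)$ over $S_j$. Write

$$A_j=P_j+Z_j,\qquad P_j=\operatorname{diag}\{\phi_j(\lambda_i)^2\},\qquad \phi_j(x)=\prod_{\mu\in S_j}(1-\mu x).$$

Thus $P_j$ describes the SD, and $Z_j\ge0$ accounts for sampling. Define

$$w(t)=\frac1{1+t},\qquad a(t)=\frac t{1+t},\qquad v(t)=a(t)w(t),\qquad \zeta_j=\frac1n\sum_{i=1}^n a(r^j\lambda_i)^2\,w(r^j\lambda_i).$$

When the level $j$ is understood, $t_i=r^j\lambda_i$, and $w,a,v$ denote the vectors with entries $w_i=w(t_i)$, $a_i=a(t_i)$, $v_i=v(t_i)$.

*Observation 1:* We have $0\le\phi_0(x)\le e^{-x}\le(1+x/2)^{-2}$ on $[0,1]$. Induction with (3.2) gives

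$$(P_j)_{ii}\le(1+t_i/2)^{-4}\le\min\{w_i^2,\,16w_i^4\}. \tag{3.4}$$

*Observation 2:* Since $a(t)^2w(t)\le\min\{t^2,1/t\}$, $a$ is increasing, $w(t)\le rw(rt)$, and $r\ge2$,

$$\zeta_j\le1,\qquad \zeta_j\le r\zeta_{j+1},\qquad \sum_{j\ge0}\zeta_j\le4. \tag{3.5}$$

The quantity $\zeta_j$ measures the fraction of the eigenvalues that lie near $r^{-j}$. Its summability is what prevents the noise from accumulating over the levels.

*Proposition 3.1:* For every $H\ge2$ there is a constant $K=K(H)\ge1$ with the following property. Consider a pattern with $r,h_1,\dots,h_{M-1}\le H$, and put

$$\theta=\frac2b\max\left\{\frac1m,h_1^2,\dots,h_{M-1}^2\right\}.$$

If $K^2n\theta\le1$, then for every spectrum in $(0,1]$ and every $j\ge0$,

$$(Z_j)_{il}\le K\theta\,v_iv_l\,(w_i+w_l+\zeta_j). \tag{3.6}$$

*Proof:* Constants $C$ in this proof depend on $H$ but not on $K$, which is chosen at the end. Expanding $F(1/m)^m$ and using $\lambda^T\lambda\le n$ gives

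$$Z_0\le\sum_{p\ge1}\frac{\theta^pn^{p-1}}{p!}\,\lambda\lambda^T\le2\theta\lambda\lambda^T. \tag{3.7}$$

This proves (3.6) at level zero for large enough $K$. Assume now that (3.6) holds for all $j<J$.

*Step 1: The noise created at one level.* Fix $j<J$, and write $\zeta=\zeta_j$ and $\Omega=\operatorname{diag}\{w_i\}$. Set

$$\tilde A=\Omega^{-1}A_j\Omega^{-1}=\tilde P+\tilde Z,\qquad G_p=\Omega F(h_pr^j)\Omega=D_p+Y_p,$$

where $D_p=\operatorname{diag}\{(1-h_pt_i)^2w_i^2\}$. Then

$$\tilde P_{ii}\le16w_i^2,\qquad (D_p)_{ii}\le H^2,\qquad \tilde Z_{il}\le K\theta a_ia_l(w_i+w_l+\zeta),\qquad Y_p\le\theta aa^T.$$

By (3.3),

$$\Omega^{-1}A_{j+1}\Omega^{-1}=\tilde A\,\Gamma\tilde A,\qquad \Gamma=G_{M-1}\tilde A\cdots\tilde AG_1,$$

with $\Gamma=G_1$ when $M=2$.

Expand $\Gamma$, calling $\tilde Z$ and the $Y_p$ noise factors, and write $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$. Here $\Gamma_0$ is the term with no noise factor, $\Gamma_1$ collects the terms whose only noise factor is one $\tilde Z$, and $\Gamma_2$ collects the rest.

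Each noise factor is at most $3K\theta aa^T$, and $a^Ta\le n$. A term with $p\ge2$ noise factors is therefore at most

$$CK^p\theta(n\theta)^{p-1}aa^T\le C\theta(K^2n\theta)^{p-1}aa^T\le C\theta aa^T.$$

The number of terms depends only on $M\le H$. Hence

$$\Gamma_0\le CI,\qquad\Gamma_1\le CK\theta aa^T,\qquad\Gamma_2\le C\theta aa^T.$$

Let $u_i=a_i(w_i+\zeta)$. Since $\sum_l a_l^2w_l=n\zeta$,

$$\tilde Za\le2Kn\theta\,u,\qquad\tilde Pa\le16u,\qquad\tilde Aa\le18u,$$

and the same bounds hold for the transposed matrices. Consequently,

$$\tilde A\Gamma_2\tilde A+\tilde Z\Gamma_1\tilde A+\tilde P\Gamma_1\tilde Z\le C\theta uu^T,\qquad u_iu_l\le a_ia_l(w_iw_l+3\zeta).$$

In addition,

$$(\tilde Z\Gamma_0\tilde Z)_{il}\le CK^2\theta^2a_ia_l\sum_{p=1}^n a_p^2(w_i+w_p+\zeta)(w_l+w_p+\zeta)\le C\theta a_ia_l(w_iw_l+\zeta).$$

Of the other terms of $\tilde A\Gamma\tilde A$, the term $\tilde P\Gamma_0\tilde P$ gives $P_{j+1}$. Each remaining term has one $\tilde Z$ as its only noise factor. Undoing the scaling by $\Omega$, we obtain

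$$(Z_{j+1})_{il}\le\ell_j\,(Z_j)_{il}+C\theta v_iv_l(w_iw_l+\zeta_j), \tag{3.8}$$

where

$$\ell_j=\sum_{k=1}^{M}\ \prod_{p=k}^{M-1}g_p(\lambda_i)\prod_{p=1}^{k-1}g_p(\lambda_l),\qquad g_p(x)=\phi_j(x)^2(1-h_pr^jx)^2.$$

*Step 2: Propagation through the levels.* Fix $i,l$. Let $x_j\le y_j$ be the numbers $r^j\lambda_i$ and $r^j\lambda_l$ in increasing order.

With $t=r^jx$, (3.4) gives $g_p(x)\le Cw(t)^2$, and also $g_p(x)\le1+Ct$ when $t\le1$. Every summand of $\ell_j$ contains at least one factor $g_p$. If $x_j<y_j$, exactly one summand has no factor evaluated at the larger eigenvalue. Thus

$$\ell_j\le\begin{cases}M(1+Cy_j),&y_j\le1,\\ 1+Cx_j+C/y_j,&x_j\le1<y_j,\\ C/x_j^2,&x_j>1.\end{cases}$$

Put

$$e_j=\frac{(Z_j)_{il}}{\theta\,v(x_j)v(y_j)},\qquad \rho_j=\ell_j\,\frac{v(x_j)v(y_j)}{v(x_{j+1})v(y_{j+1})}.$$

Then (3.8) and (3.5) yield

$$e_{j+1}\le\rho_je_j+C\left[w(x_{j+1})w(y_{j+1})+\zeta_{j+1}\right], \tag{3.9}$$

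and (3.7) yields $e_0\le Cw(x_0)w(y_0)$.

We have

$$\frac{v(t)}{v(rt)}\le\min\left\{r,\frac{(1+rt)^2}{r}\right\},\qquad \frac{w(t)}{w(rt)}\le\min\{r,1+rt\},\qquad \frac M{r^2}\le\frac12.$$

In the three cases above, $\rho_j\,w(x_j)^2/w(x_{j+1})^2$ is therefore at most

$$\tfrac12(1+Cy_j),\qquad 1+Cx_j+C/y_j,\qquad 1+C/x_j^2,$$

respectively. The sequences $x_j$ and $y_j$ are geometric with ratio at least 2, so the terms involving $C$ have a bounded sum. If $\nu_j$ denotes the number of indices $p\in[j,J)$ with $y_p\le1$, it follows that

$$\prod_{p=j}^{J-1}\rho_p\le C\,2^{-\nu_j}\frac{w(x_J)^2}{w(x_j)^2}.$$

*Step 3: Summation.* Iterating (3.9),

$$e_J\le C\sum_{j=0}^J\left[w(x_j)w(y_j)+\zeta_j\right]2^{-\nu_j}\frac{w(x_J)^2}{w(x_j)^2}.$$

We bound the sum in three parts.

- The terms containing $w(x_j)w(y_j)$ total at most $w(x_J)\sum_jw(y_j)2^{-\nu_j}\le4w(x_J)$. Indeed, the $\nu_j$ are distinct while $y_j\le1$, and afterwards $w(y_j)\le1/y_j$ is geometrically summable.
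- The terms containing $\zeta_j$ with $x_j\le1$ total at most $16w(x_J)$, by (3.5).
- If $x_j>1$, then $w(x_J)/w(x_j)\le2r^{j-J}$ and $\zeta_j\le r^{J-j}\zeta_J$. The corresponding terms containing $\zeta_j$ total at most $8\zeta_J$.

Hence $e_J\le C_1[w(x_J)+\zeta_J]$, with $C_1$ independent of $K$ and $J$. Taking $K\ge C_1$ completes the induction. ∎

*Proposition 3.2:* In the setting of Proposition 3.1, suppose that $K^2(n+1)\theta\le1$. Let $N$ be the length of $S_J$, and let $s=r^J$. If $\epsilon^*=0$, then

$$E\|V_N\|^2\le V_0^T(I+sR)^{-1}V_0. \tag{3.10}$$

For any $\epsilon^*\ge0$, after $p\ge1$ repetitions of $S_J$,

$$\epsilon_{pN}-\epsilon^*\le\frac{\|V_0\|^2}{s\,(1+s\lambda_{\min})^{p-1}}+12Kn\theta\,\epsilon^*. \tag{3.11}$$

*Proof:* Work at level $J$. We have $Z_J\le3K\theta vv^T$, $Kn\theta\le1$, $v_i\le\frac14$, and $t_iv_i\le1$. With (3.4), these give

$$\sum_i(A_J)_{il}\le w_l^2+v_l=w_l,\qquad \sum_it_i(A_J)_{il}\le v_l+3v_l\le1.$$

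The first bound proves (3.10). Applying the first bound for $p-1$ periods and the second for the last period gives the first term of (3.11).

Let $f$ be the vector produced by the forcing term of (3.1) over one period, starting from zero. To bound it, adjoin a mode with eigenvalue $\lambda_0$ to the unforced recursion. Give this mode the initial value $\epsilon^*/\lambda_0$, and give the other modes the value zero.

As $\lambda_0\to0$, the contribution of the new mode to $\lambda^T\sigma_k$ tends to $\epsilon^*$ at each step of the period. The other modes therefore obey the forced recursion in the limit. Proposition 3.1 for $n+1$ modes gives

$$f\le3K\theta s\epsilon^*v.$$

Moreover, $(A_Jw)_i\le w_i^3+\frac34v_i$ and $w_i-w_i^3\ge v_i$. Thus $v\le4(w-A_Jw)$, and telescoping gives $\sum_{k\ge0}A_J^kv\le4w$. The noise contributes at most

$$12K\theta\epsilon^*\sum_it_iw_i\le12Kn\theta\,\epsilon^*$$

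to the mse. ∎

*Theorem 3.3:* There is an absolute constant $c_0>0$ with the following property. Let $1\le b\le n$ and $0<\gamma\le1$, and use (2.4) with

$$h=c_0\sqrt{\gamma b/n},\qquad m=\lceil h^{-2}\rceil.$$

For $J\ge0$ put $N=(m+1)2^J-1$ and $s=(2+h)^J$. Under Assumptions 1 and 2, periodic repetition of $S_J$ gives

$$\epsilon_{pN}-\epsilon^*\le\frac{\|V_0\|^2}{s\,(1+s\lambda_{\min})^{p-1}}+\gamma\epsilon^*,\qquad p\ge1. \tag{3.12}$$

Furthermore, for all integers $N\ge n/b$ and all $\kappa\ge1$,

$$\mathcal E(N)\le C\left(\frac{n}{bN}\right)^{1+c\sqrt{b/n}},\qquad\tau(\kappa)\le C\,\frac nb\,\kappa^{1-c\sqrt{b/n}}. \tag{3.13}$$

*Proof:* Take $K=K(3)$ and $c_0=1/(5K)$. By Appendix I, the choice $M=2$, $h_1=h$, $r=2+h$ is a pattern. Here $\theta=2c_0^2\gamma/n$, so $K^2(n+1)\theta\le1$ and $12Kn\theta\le\gamma$. This proves (3.12).

For (3.13), take $\gamma=1$. Then $m+1\le Cn/b$ and $s=2^{J(1+\delta)}$, where

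$$h/2\le\delta=\log_2(1+h/2)\le1.$$

Given $N\ge m$, use the longest $S_J$ that fits and complete it with zero gains. This gives $\mathcal E(N)\le1/s\le[2(m+1)/N]^{1+\delta}$. For $n/b\le N<m$, the trivial bound $\mathcal E(N)\le1$ suffices.

Given $\kappa$, take the least $J$ with $s\ge\kappa$. Then (3.10) gives $\tau(\kappa)\le2(m+1)\kappa^{1/(1+\delta)}$. ∎

*Remark:* By (3.12), the misadjustment at the ends of the periods is at most $\gamma$, whatever the eigenvalue spread. No such bound is claimed within a period, where a large gain can raise the mse sharply. A filter whose output weights are copied from $W_k$ once per period has the stated misadjustment at all times.

With longer blocks, the exponent approaches that of Young's method.

*Theorem 3.4:* For every $\delta>0$ there is a constant $C_\delta$ such that, if $b\ge C_\delta n$, then $\tau(\kappa)\le C_\delta\kappa^{1/2+\delta}$ for all $\kappa\ge1$.

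*Proof:* Appendix I gives a pattern with $M=8k+1$ and $r=(2k+1)^2/5$ for every integer $k\ge10$. Fix $k$ so that $\ln M/\ln r\le\frac12+\delta$, and take $m=1$.

The quantities $K$ and $b\theta$ now depend only on $\delta$, so Proposition 3.2 applies when $b\ge C_\delta n$. For the least $J$ with $r^J\ge\kappa$, the schedule $S_J$ has length at most $2M\kappa^{\ln M/\ln r}$. Apply (3.10). ∎

## IV. Performance Comparison Between the Scheduled LMS and NLMS Algorithms

We now find what no schedule can achieve. The limit for the LMS comes from data with equal eigenvalues. The limit for the NLMS comes from data with a dominant eigenvalue. These are essentially the two situations examined in [1]. Throughout this section, $\epsilon^*=0$.

### A. Case 1: The LMS with Equal Eigenvalues

With $\eta$ as in (2.3), define

$$\alpha=\frac{\pi}{\pi+2\arctan(1/\eta)}\in\left(\tfrac12,1\right). \tag{4.1}$$

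*Theorem 4.1:* Let $n,b\ge1$ and $\kappa\ge2$. Suppose that a schedule of length $N$ gives $E\|V_N\|^2\le\frac12\|V_0\|^2$ for all $V_0$ and all $R=xI$ with $1/\kappa\le x\le1$. Then

$$N\ge c\,(1+\eta^2)\,\kappa^\alpha. \tag{4.2}$$

*Proof:* We average the logarithm of the contraction factor over $x$, as in the potential-theoretic bounds for the SD (see [8]). Replacing a negative gain by zero decreases (2.3), so assume that all $\mu_k\ge0$. Put $f=\ln q$. By hypothesis,

$$L(x):=\sum_kf(\mu_kx)\le-\ln2,\qquad1/\kappa\le x\le1.$$

Let $\Phi(y)=\int_1^\infty f(yx)x^{-1-\alpha}\,dx$. A change of variable gives

$$\sum_k\Phi(\mu_k)=\kappa^\alpha\sum_k\Phi(\mu_k/\kappa)-\int_{1/\kappa}^1L(x)x^{-1-\alpha}\,dx. \tag{4.3}$$

Suppose first that $\eta\ge1$. Appendix II shows that $1/(1-\alpha)\ge\eta$ and that, for all $y\ge0$,

$$-\frac{f(y)}{1-\alpha}\le\Phi(y)\le C_2\eta f(y)+\frac{C_3}{\eta}, \tag{4.4}$$

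with absolute constants $C_2,C_3>0$. The right side of (4.3) is then at least $\eta\kappa^\alpha\ln2$. The left side is at most $C_2\eta L(1)+C_3N/\eta\le C_3N/\eta$. This proves (4.2).

If $\eta<1$, Appendix II gives instead

$$0\le\Phi(y)\le4\int_{1/2}^1f(yx)\,dx+C. \tag{4.5}$$

The right side of (4.3) is now at least $(\kappa^\alpha-1)\ln2\ge c\kappa^\alpha$, and the left side is at most $CN$. ∎

*Corollary 4.2:* For $1\le b\le n$, $N\ge n/b$, and $\kappa\ge2$,

$$\mathcal E(N)\ge c\left(\frac n{bN}\right)^{1+\frac2\pi\sqrt{b/n}},\qquad\tau(\kappa)\ge c\,\frac nb\,\kappa^{1-\frac2\pi\sqrt{b/n}}.$$

*Proof:* From (4.1), $1/\alpha\le1+\frac2\pi\sqrt{b/n}$, and hence $\alpha\ge1-\frac2\pi\sqrt{b/n}$. The bound on $\tau$ follows.

Let a schedule have worst-case mse $e$. There is nothing to prove unless $e\le\frac14$. By (2.3), $x\prod_kq(\mu_kx)\le e$ on $(0,1]$. Theorem 4.1 therefore applies with $\kappa=1/(2e)$ and gives $e\ge\frac12(c\eta^2/N)^{1/\alpha}$. ∎

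Together with (3.13), this proves (1.1). Theorem 4.1 also shows that a block length of order at least $n$, as in Theorem 3.4, is necessary for any exponent below one that is independent of $n$.

For white data of unknown power, the exponent (4.1) is exact.

*Proposition 4.3:* Fix $n$, $b$, and $\alpha'\in(\alpha,1)$. There are schedules of length $O(\kappa^{\alpha'})$ that satisfy the hypothesis of Theorem 4.1. The implied constant depends on $n$, $b$, and $\alpha'$.

*Proof:* By (II.1), $\int_0^\infty f(y)y^{-1-\alpha'}dy<0$. Choose $\mu,c'>0$ such that the integral over $[z,\infty)$ is at most $-c'$ for all $z\in[0,\mu]$. Use the gains $\mu(N/k)^{1/\alpha'}$, $k=1,\dots,N$.

As $z$ runs over $(0,\infty)$, the function $f(\mu x(N/z)^{1/\alpha'})$ decreases to $\min f$ and then increases to zero. Comparing the sum $L(x)$ with an integral gives, for $0<x\le1$,

$$L(x)\le\int_0^Nf\left(\mu x(N/z)^{1/\alpha'}\right)dz+|\min f|\le-c'\alpha'N(\mu x)^{\alpha'}+|\min f|.$$

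This is at most $-\ln2$ on $[1/\kappa,1]$ once $N$ is a sufficiently large multiple of $\kappa^{\alpha'}$. ∎

### B. Case 2: The NLMS with Unequal Eigenvalues

The scheduled NLMS algorithm is

$$W_{k+1}=W_k+\beta_k\frac{d_k-X_k^TW_k}{X_k^TX_k}X_k.$$

Put $\xi_i=(X)_i^2/X^TX$. The moment equations (3.6) and (3.21) of [1], applied one step at a time, imply

$$E\{(V_{k+1})_i\}=(1-\beta_kE\xi_i)\,E\{(V_k)_i\},\qquad(\sigma_{k+1})_i\ge E\{(1-\beta_k\xi_i)^2\}\,(\sigma_k)_i. \tag{4.6}$$

The inequality omits the nonnegative terms $\beta_k^2E\{\xi_i\xi_l\}(\sigma_k)_l$ with $l\ne i$.

*Theorem 4.4:* Let $N\ge n\ge4$. For every deterministic real sequence $\beta_0,\dots,\beta_{N-1}$, the NLMS algorithm satisfies

$$\sup\epsilon_N\ge c\,\frac nN,$$

where the supremum is over all $R$ satisfying Assumption 2 and all $\|V_0\|\le1$.

*Proof:* We may assume that the supremum is at most 1. By dominated convergence, the bound $\epsilon_N\le1$ then extends to $R=\operatorname{diag}\{1,\delta,0,\dots,0\}$ with $0<\delta\le1$. We first use these matrices to show that few of the $\beta_k$ can be large.

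For this $R$, we have $\xi_2=\delta/(\delta+z^2)$, where $z$ is a standard Cauchy variable. The formula $E\{(\delta+z^2)^{-1}\}=(\sqrt\delta+\delta)^{-1}$ and its derivative give

$$B:=E\xi_2=\frac{\sqrt\delta}{1+\sqrt\delta},\qquad E\xi_2^2=\frac{B(1+B)}2\ge\frac B2.$$

For $B\le\frac18$ and every real $\beta$,

$$E(1-\beta\xi_2)^2\ge1-4B+\frac{B\beta^2}4\ge e^{-8B}\left(1+\frac{B\beta^2}4\right).$$

Choose $\delta$ so that $B=(\ln N)/(8N)$, and let $V_0$ be the second coordinate vector. Since $1\ge\epsilon_N\ge\delta(\sigma_N)_2$ and $\delta\ge B^2$, (4.6) gives

$$\sum_k\ln\left(1+\frac{B\beta_k^2}4\right)\le8BN+2\ln\frac1B\le6\ln N. \tag{4.7}$$

Divide the coefficients into three groups.

1. Those with $B\beta_k^2\le4$ satisfy $\sum\beta_k^2\le384N$, because $\ln(1+x)\ge x/2$ on $[0,1]$. By the Cauchy–Schwarz inequality, their absolute values total at most $20N$.
2. At most $9\ln N$ coefficients remain. Those among them with $|\beta_k|\le N^{3/4}$ have absolute values totaling at most $14N$.
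3. Each of the rest contributes at least $\max\{\ln2,\ln(\sqrt N/32)\}\ge(\ln N)/12$ to (4.7). There are at most 72 of them.

Let $y_0=1/(68N)$. On $[0,y_0]$, the product of the factors $1-\beta_ky$ over the first two groups is at least $\frac12$.

The product over the third group is a polynomial of degree at most 72 with value 1 at zero. Rescale by $y_0$ and use the equivalence of norms on polynomials of this degree. The modulus of this product is then at least an absolute constant at some point of $[y_0/2,y_0]$. At that point $y$,

$$\Big|\prod_k(1-\beta_ky)\Big|\ge c.$$

Finally, take $R=\operatorname{diag}\{1,\dots,1,x\}$, and let $V_0$ be the last coordinate vector. As $x$ goes from 0 to 1, $E\xi_n$ moves continuously from 0 to $1/n$. We can therefore choose $x$ so that $E\xi_n=y$.

The reciprocal of a chi-square variable with $n-1$ degrees of freedom has mean $1/(n-3)$. Hence $y\le x/(n-3)\le4x/n$. By (4.6),

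$$\epsilon_N\ge x\left(E\{(V_N)_n\}\right)^2\ge\frac{ny}4\prod_k(1-\beta_ky)^2\ge c\,\frac nN.\qquad∎$$

The proof shows why the two algorithms differ. In the LMS, the diagonal coefficient of a weak mode $\delta$ in (2.2) is $1-2\mu\delta+3\mu^2\delta^2$, so this mode tolerates gains of order $1/\delta$. In the NLMS with one dominant eigenvalue, the linear and quadratic terms are both of order $\sqrt\delta$. The weak mode benefits from the occasional small values of $X_k^TX_k$, but those same samples restrict the use of large coefficients.

## V. Conclusion

For independent Gaussian data with a known bound on the largest eigenvalue, gain scheduling improves the worst-case convergence exponent of the LMS algorithm. The best improvement is of order $1/\sqrt n$, or $\sqrt{b/n}$ for blocks of length $b\le n$. At the ends of the periods it is obtained with a misadjustment bound that does not depend on the eigenvalue spread. Blocks of length $C_\delta n$ halve the noise-free error with $O_\delta(n\kappa^{1/2+\delta})$ samples and no momentum.

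For each fixed $n\ge4$, the noise-free worst-case mse of the best deterministic NLMS schedule exceeds that of the best LMS schedule by a factor of at least $c(N/n)^{c/\sqrt n}$. This compares worst cases over $R$. It is consistent with the advantage of the NLMS on the particular covariances studied in [1].

The constant $c_0$ produced by our proof is small, and Theorem 4.1 shows that the benefit for a long filter with $b=1$ must be modest unless $\kappa$ is very large. The exact exponent has been found for white data of unknown power. For arbitrary spectra, we have determined the improvement in the exponent only up to an absolute factor.

## Appendix I

We verify (3.2) for two families of patterns.

*The pattern of Theorem 3.3.* Let $M=2$, $h_1=h$, and $r=2+h$, with $hr\le1$. Putting $t=2u$, we must show that

$$|1-2hu|(1+ru)^2\le(1+u)^4.$$

If $2hu\le1$, then $|1-2hu|\le(1-hu)^2$ and

$$0\le(1-hu)(1+ru)=1+2u-hru^2\le(1+u)^2.$$

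If $2hu>1$, then $|1-2hu|\le(hu)^2$ and $hu(1+ru)\le u+u^2\le(1+u)^2$. Squaring proves the claim in both cases.

*The patterns of Theorem 3.4.* Let $k\ge10$, $D=2k+1$, $M=8k+1$, and $r=D^2/5$, so that $r\ge M$. The polynomial

$$U(t)=\prod_{i=1}^k\left(1-\frac{t}{\sin^2(i\pi/D)}\right)$$

satisfies $U(\sin^2\varphi)=\sin(D\varphi)/(D\sin\varphi)$, and its leading coefficient has modulus $4^k/D$. Let the $h_p$ consist of four copies of each number $1/\sin^2(i\pi/D)$, together with $4k$ zeros. The product in (3.2) is then $U(t)^4$.

The first root $t_1$ of $U$ lies in $[4/D^2,\pi^2/D^2]$. For $0\le t\le t_1$ we have $0\le U(t)\le1-D^2t/10$. For $t_1\le t\le1$ we have $U(t)^2\le1/(D^2t)$ and $D^2t\ge4$. In both cases

$$U(t)^2\le\frac1{1+D^2t/10}=\frac1{1+rt/2},$$

which proves (3.2) on $[0,1]$.

For $t>1$, use $|U(t)|\le(4t)^k/D$, $4t\le(1+t/2)^4$, and $1+rt/2\le D^2(1+t/2)$. These give

$$(1+rt/2)^2U(t)^4\le(1+t/2)^{16k+2}=(1+t/2)^{2M}.$$

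## Appendix II

We prove (4.4) and (4.5). For $0<\nu<1$ and $|\arg z|<\pi$, a standard integral is

$$\int_0^\infty\ln(1+zy)\,y^{-1-\nu}\,dy=\frac{\pi z^\nu}{\nu\sin\pi\nu}.$$

Since $q(y)=|1-(1+i\eta)y|^2$, taking real parts gives

$$\int_0^\infty f(y)y^{-1-\nu}\,dy=\frac{2\pi(1+\eta^2)^{\nu/2}}{\nu\sin\pi\nu}\cos\big(\nu(\pi-\arctan\eta)\big). \tag{II.1}$$

This vanishes at $\nu=\alpha$ and is negative for $\alpha<\nu<1$. In particular,

$$\Phi(y)=\int_1^\infty f(yx)x^{-1-\alpha}\,dx=-\int_0^1f(yx)x^{-1-\alpha}\,dx. \tag{II.2}$$

Let $y_1=1/(1+\eta^2)$. The function $f$ is nonpositive on $[0,2y_1]$ and positive afterwards. For each $y$, one of the two forms in (II.2) therefore shows that $\Phi(y)\ge0$.

With $\bar\eta=\max\{1,\eta\}$, we also have $f(y)\le2\ln(1+2\bar\eta y)$. Since $\alpha>\frac12$,

$$\Phi(y)\le4\ln(1+2\bar\eta y)+8. \tag{II.3}$$

*The case $\eta\ge1$.* From $\pi/(4\eta)\le\arctan(1/\eta)\le1/\eta$ we get

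$$\eta\le\frac1{1-\alpha}\le3\eta.$$

The identity $q(y)=(1+\eta^2)[(y-y_1)^2+\eta^2y_1^2]$ shows that $f$ is convex on $[0,2y_1]$. For $y$ in that interval and $0\le x\le1$, it follows that $f(yx)\le xf(y)$. The second form of (II.2) then gives the left inequality of (4.4). For $y>2y_1$, that inequality follows from $\Phi\ge0$.

Convexity and $f'(0)=-2$ give $f(y)\ge-2y$ on $[0,2y_1]$, and this bound is trivial beyond that interval. Hence

$$\Phi(y)\le\frac{2y}{1-\alpha}\le6\eta y.$$

Together with (II.3), this gives $\Phi(y)\le C_2\ln(1+2\eta y)$ for an absolute constant $C_2$.

If $y\ge4/\eta^2$, then $q(y)\ge1+\eta^2y^2/2$, and Bernoulli's inequality yields

$$\eta f(y)\ge\ln(1+\eta^3y^2/2)\ge\ln(1+2\eta y).$$

If $y<4/\eta^2$, then $\Phi(y)\le24/\eta$ and $f(y)\ge f(y_1)\ge-1/\eta^2$. In both cases the right inequality of (4.4) holds with $C_3=C_2+24$.

*The case $\eta<1$.* The function

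$$\ln(1+2y)-2\int_{1/2}^1\ln|1-yx|\,dx$$

is continuous on $[0,\infty)$ and has a finite limit at infinity, so it is bounded. Since $f(y)\ge2\ln|1-y|$, inequality (4.5) follows from (II.3).
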